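# No Room to Steer: Rigidity and Sharp Stability of the von Mises–Fisher Model under Gaussian Hidden-State Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Steer-to-Detect (S2D) adds a learned vector to the hidden states of a frozen language model in order to separate human-written from machine-generated text. Its power analysis assumes that each class has a von Mises–Fisher (vMF) representation for every steering vector. We determine what steering can achieve under this assumption when the hidden states contain a Gaussian component of any variance $\sigma^2>0$. If the model is exact on an open set of steering vectors, then steering has no effect on either class distribution, whatever the network. Now suppose that the model holds for every steering vector up to total variation error $e^{-L}$. For fixed dimension and concentration, a vector of norm $R\sigma$, $R\ge1$, widens the angle between the class means by at most $(2\sqrt2+o(1))R\log L/\sqrt L$ as $L\to\infty$, and the constant is optimal. We also obtain dimension-free bounds, the optimal order when the model holds only on a ball, and a sharp speed limit for non-Gaussian noise.

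## 1 Introduction

Detectors of text generated by large language models (LLMs) increasingly read the hidden states of a frozen observer model. Liang and Li [1] go further and modify these states. Their method, S2D, adds one learned vector to every token at an intermediate layer, pools the later layers into a unit vector, and applies a likelihood ratio test. In their experiments, steering clearly improves class separation.

Their Type-II error theorem compares the trained detector with an oracle that uses the *same* steering vector. It therefore does not say whether steering helps. The natural improvement would prove a gain over the unsteered oracle, and their gradient analysis is a step in that direction.

Both results rest on their Assumption 1: for every steering vector, each class has a vMF representation with a fixed concentration. This appears to restrict only the shape of each class and to leave its mean free. However, all of these distributions come from translating one hidden state and applying one map, which ties them together. We therefore ask: ***How much can steering improve detection while the representations remain vMF?***

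**Our Contributions.** We answer this question for hidden states with a Gaussian component, with no condition on the network beyond measurability.

First, the possible improvement is zero. The oracle in [1] is then the unsteered oracle, and the population training objective is constant in the steering vector. This remains true if the model is assumed only locally and the concentration is allowed to vary.

Second, we find how the largest possible gain depends on the misspecification of the model. We prove matching bounds with absolute constants in every dimension, provided the Fisher information of the vMF law is at least one. For fixed dimension and concentration we obtain the exact asymptotic constant. The matching examples also show that a very small misspecification suffices for steering to work.

Third, we identify how smooth the noise must be. For example, under symmetric $p$-stable noise along the steering direction, Assumption 1 permits a gain if and only if $p\le1$.

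### 1.1 Related Works

**Steering for Detection.** Park et al. [2] combined a steering vector with a vMF readout to detect hallucinations, and [1] gave finite-sample guarantees for text detection. Other limits of steering concern identifiability [3] and whether prompts can reproduce steered activations [4]. We know of no earlier study of whether the vMF assumption is compatible with a gain. The closest available bound is the data-processing argument behind randomized smoothing [5]. That bound does not improve as the model becomes exact, whereas ours tends to zero.

**Characterization and Stability.** Our rigidity proof borrows the use of zero-free entire functions from Cramér's decomposition theorem [6]. Our rates are analogous to Sapogov's logarithmic stability estimate for that theorem (see [7]). On the circle, with a uniformly rotating mean, rigidity reduces to the elementary fact that a von Mises law has no wrapped normal factor. Approximate factors are available there from the Hartman–Watson representation [8, 9]. Our upper bounds cover every curve of means in every dimension.

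**Comparison of Experiments.** The problem asks which vMF families can be simulated from a location family. Building such simulations by deconvolution is an established idea [10, 11]. Our local results also use ideas from superoscillation [12] and stable extrapolation [13].

## 2 Our Setting: Additive Steering of Noisy Hidden States

**Problem Formulation.** Let $d\ge2$, and let $H=(h_1,\dots,h_n)$ be the token states in $\mathbb R^d$ at the steering layer. Write $H\oplus v=(h_1+v,\dots,h_n+v)$. An *observer* consists of a law of $H$ for each class $c\in\{0,1\}$ and a measurable map $F$ into $\mathbb S^{d-1}$. The map represents the remaining layers, pooling and normalization. Let $P_{c,v}$ be the law of $F(H\oplus v)$ in class $c$.

**Assumption G (Gaussian Component).** In each class, $H$ has the law of $H'\oplus\sigma\xi$, where $\sigma>0$ and $\xi\sim N(0,I_d)$ is independent of $H'$.

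This holds with $\sigma^2=\lambda/n_{\max}$ if texts have at most $n_{\max}$ tokens and $H$ is any mixture of Gaussians with covariances at least $\lambda I$. In particular, it holds for any law on arrays of bounded length after adding arbitrarily weak independent Gaussian noise.

The law $\mathrm{vMF}(\mu,\kappa)$ has density $e^{\kappa\mu^\top z}/M(\kappa^2)$ with respect to the uniform probability measure. For fixed $\kappa>0$, put

$$a_k=\frac{I_{d/2-1+k}(\kappa)}{I_{d/2-1}(\kappa)},\qquad J=\kappa a_1,$$

where $I_\nu$ is the modified Bessel function. The number $J$ is the Fisher information for a rotation of $\mu$.

Call an observer *$\varepsilon$-vMF on a set $V$* if there are directions $\mu_c(v)$ with

$$\mathrm{TV}\big(P_{c,v},\mathrm{vMF}(\mu_c(v),\kappa)\big)\le\varepsilon\qquad(c\in\{0,1\},\ v\in V).$$

Assumption 1 of [1] is the case $\varepsilon=0$, $V=\mathbb R^d$. The *separation* is $\vartheta(v)=\angle(\mu_0(v),\mu_1(v))$. Define

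$$G(\varepsilon,R)=\sup\{\vartheta(v)-\vartheta(0)\},$$

where the supremum runs over $\|v\|\le R\sigma$ and over observers that satisfy Assumption G and are $\varepsilon$-vMF on $\mathbb R^d$. Define $G_{\rm loc}(\varepsilon,R)$ in the same way, with the model required only on the ball $\|v\|\le R\sigma$. Throughout, $L=\log(1/\varepsilon)$.

### 2.1 Method Overview

**Reduction to a Line.** Fix a class, a point $v_0$ and a unit vector $u$. Conditioning on $\zeta=u^\top\xi$ shows that $P_t:=P_{c,v_0+\sigma tu}$ satisfies

$$P_t=\mathbb E\,K(t+\zeta,\cdot),\qquad\zeta\sim N(0,1),\tag{1}$$

for a Markov kernel $K$ from $\mathbb R$ to the sphere. Write $P_t\chi=\int\chi\,dP_t$. If $|\chi|\le1$, then $P_t\chi$ is the Gaussian convolution of a function bounded by one. It is therefore entire in $t$, with

$$|P_t\chi|\le e^{|t|^2/2}\qquad(t\in\mathbb C).\tag{2}$$

**From Kernels to Observers.** Conversely, let $K_0,K_1$ be kernels. In class $c$, take two tokens $H=(\sigma\xi,\ \sigma\xi+(2c+U)e_1)$, with $U$ independent and uniform on $(0,1)$. Let $F$ read $(c,U)$ from $h_2-h_1$ and use the seed $U$ to draw from $K_c(e_1^\top h_1/\sigma,\cdot)$. Then $P_{c,v}$ is given by (1) with $K=K_c$ and $t=v_1/\sigma$. The same construction works with any other noise along $e_1$.

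Let $\mu^\circ(s)=(\cos s,\sin s,0,\dots,0)$. We say that $K$ *has speed $\omega$ and error $\varepsilon$* if $P_t$ is within total variation $\varepsilon$ of $\mathrm{vMF}(\mu^\circ(\omega t),\kappa)$. Given such a kernel for all $t\in\mathbb R$, take $K_1(h)=K(h)$ and $K_0(h)=K(-h)$. The two classes then coincide at $v=0$ and rotate in opposite directions, so

$$G(\varepsilon,R)\ge\min\{\pi,2\omega R\}.\tag{3}$$

If the error bound holds only for $|t|\le R$, then (3) holds for $G_{\rm loc}$.

**Powers of the Mean.** Call $w=e+ie'$ a *frame* if $e,e'\in\mathbb R^d$ are orthonormal. Under $\mathrm{vMF}(\mu,\kappa)$, the statistic $(w^\top Z)^k$ has mean $a_k(w^\top\mu)^k$. Raising to the power $k$ multiplies the angular speed of $\mu$ by $k$, but shrinks the signal only by $a_k=e^{-k\log k+O(k)}$. Gaussian smoothing shrinks the same signal by a factor $e^{-\Theta(k^2)}$. This mismatch drives our upper bounds.

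## 3 Theoretical Analysis

We first treat the exact model, then allow misspecification, and finally vary the noise. The proofs are in Appendix A.

**The Exact Model.** Two natural relaxations of Assumption 1 are to let the concentration vary and, as suggested in [1], to use mixtures. The first theorem treats each of them.

**Theorem 3.1 (Rigidity).** *Let Assumption G hold, and fix a class $c$.*

*(a) Suppose that $P_{c,v}=\mathrm{vMF}(\mu_c(v),\kappa_c(v))$ on a nonempty open set of $v$, with arbitrary $\kappa_c(v)\in[0,\infty)$. Then $P_{c,v}=P_{c,0}$ for every $v\in\mathbb R^d$.*

*(b) Fix $m\ge1$ and $\kappa>0$. Suppose that for every $v\in\mathbb R^d$, the law $P_{c,v}$ is a mixture of at most $m$ vMF laws of concentration $\kappa$. Then one fixed set of at most $m$ directions contains the component means for all $v$.*

Under Assumption G and Assumption 1 of [1], every fixed test therefore has the same errors before and after steering. The Type-II theorem of [1] cannot be strengthened to show a gain over the unsteered oracle, and the gradient decomposed in their Proposition H.1 is zero. In a mixture model as in (b), steering can only change the weights.

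**Misspecified Models.** We next measure how much freedom an inexact model leaves.

**Theorem 3.2 (Dimension-Free Gain).** *For all $d\ge2$, $J\ge1$, $R\ge1$ and $0<\varepsilon\le1/8$,*

$$G(\varepsilon,R)\asymp\min\left\{1,\ \frac{R\,\log\big(1+\sqrt{L/J}\big)}{\sqrt L}\right\},$$

*where the implied constants are absolute.*

For $L\le J$ the rate is $R/\sqrt J$, which is the data-processing bound. The vMF shape becomes an additional obstruction when $L$ is much larger than $J$. The dimension enters only through $J$.

**Theorem 3.3 (Sharp Asymptotics).** *Fix $d\ge2$ and $\kappa>0$, and let $\varepsilon\to0$.*

*(a) Uniformly in $R\ge1$,*
$$G(\varepsilon,R)=(1+o(1))\min\left\{\pi,\ 2\sqrt2\,R\,\frac{\log L}{\sqrt L}\right\}.$$

*(b) For fixed $R\ge1$, with constants depending on $d,\kappa,R$,*
$$G_{\rm loc}(\varepsilon,R)\asymp\frac{(\log L)^{3/2}}{\sqrt L}.$$

Part (a) can be read as a lower bound on model error. To gain a fixed angle $\theta\in(0,\pi)$ with a vector of norm $R\sigma$, the least possible misspecification is $\exp\{-(32+o(1))R^2\log^2R/\theta^2\}$ as $R\to\infty$. By part (b), dropping the model outside the ball improves the order only by a factor $\sqrt{\log L}$.

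The same rates govern detection. Let $\beta_\alpha(v)$ be the least Type-II error of a level-$\alpha$ test of $P_{0,v}$ against $P_{1,v}$.

**Corollary 3.4 (Type-II Error).** *Fix $d\ge2$, $\kappa>0$, $R\ge1$ and $\alpha\in(0,1)$, and let $\varepsilon\to0$. Over the observers and vectors that define $G$, the supremum of $\beta_\alpha(0)-\beta_\alpha(v)$ has order $\log L/\sqrt L$. Over those that define $G_{\rm loc}$, it has order $(\log L)^{3/2}/\sqrt L$.*

**Effects of the Noise Distribution.** Replace Assumption G by the condition that, in each class, $H$ has the law of $H'\oplus\zeta u$. Here $u$ is a unit vector, and $\zeta$ is a scalar with density $\gamma$, independent of $H'$. Write $\widehat\gamma(s)=\mathbb Ee^{is\zeta}$. If $\gamma$ is smooth with integrable derivatives, define

$$\tau(\gamma)=\liminf_{j\to\infty}\ (\log j)\big(\|\gamma^{(j)}\|_1/j!\big)^{1/j}.$$

**Theorem 3.5 (Exact Speed Limit).** *Fix $d\ge2$ and $\kappa>0$, and consider observers with this noise that satisfy Assumption 1 of [1] exactly.*

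*(a) If $\tau(\gamma)<\infty$, then $|\vartheta(tu)-\vartheta(0)|\le2\tau(\gamma)|t|$ for all $t$.*

*(b) For every $\omega>0$, there are a density with $\tau(\gamma)=\omega$ and an observer with $\vartheta(tu)=2\omega t$ for $0\le t\le\pi/(2\omega)$.*

*(c) Let $\gamma$ be any density with $|\widehat\gamma(s)|\ge e^{-C(1+|s|)\log(2+|s|)}$ for some $C$ and all $s$. Then, for all small $\omega>0$, there is an observer with $\vartheta(tu)=2\omega t$ for $0\le t\le\pi/(2\omega)$.*

*In particular, for symmetric $p$-stable noise, the separation can change along $u$ if and only if $p\le1$.*

## 4 Discussion

When the hidden states have a Gaussian component, a theory that explains the benefit of steering cannot assume an exact vMF model. It can assume an approximate one, and Theorems 3.2 and 3.3 give the necessary error. This error can be extremely small, so our results do not conflict with the experiments in [1]. Their Type-I guarantee does not use the vMF model and is unaffected.

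The results have limitations. Assumption G, like the vMF model, is a continuous idealization of discrete text. Our examples are measurable maps rather than trained Transformers. The stability theorems keep the concentration fixed, and we have not determined the constant in Theorem 3.3(b).

## Appendix A: Omitted Theoretical Details and Proofs

We work on a line as in (1), write $\mu(t)$ for the mean direction along it, and set $\ell=L/\log L$. To bound a gain from above, we take $v_0=0$, bound $\angle(\mu(t),\mu(0))$ for each class, and add the two bounds. Auxiliary results are collected in Section A.6.

### A.1 Proof of Theorem 3.1

**Part (a).** Take any line through a point $v_0$ of the open set. On an interval $I$ around $0$, the law $P_t$ has density $e^{\theta(t)^\top z-\psi(t)}$, where

$$e^{\psi(t)}=M\big(\theta(t)^\top\theta(t)\big).\tag{4}$$

The mean of $P_t$ is analytic in $t$, and the mean map of this exponential family is an analytic diffeomorphism. Hence $\theta$ and $\psi$ are real analytic on $I$.

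*Step 1: Entire likelihood ratios.* Draw $\zeta\sim N(0,1)$ and $Z\sim K(\zeta,\cdot)$. Define

$$\Lambda_z(t)=\mathbb E\big[e^{t\zeta-t^2/2}\mid Z=z\big].$$

For almost every $z$ we have $\mathbb E[e^{\zeta^2/4}\mid Z=z]<\infty$, so $\Lambda_z$ is entire of order at most two. Also $\int\Lambda_z(t)\,P_0(dz)=1$ for every complex $t$.

For real $t$, the function $z\mapsto\Lambda_z(t)$ is a density of $P_t$ with respect to $P_0$. Compare densities at rational $t$ and use continuity. This gives a set $E$ of full measure such that

$$\Lambda_z'(t)/\Lambda_z(t)=\theta'(t)^\top z-\psi'(t)\qquad(z\in E,\ t\in I).\tag{5}$$

*Step 2: Absence of zeros.* Solve (5) at $d+1$ affinely independent points of $E$. This extends $\theta'$ and $\psi'$ meromorphically to $\mathbb C$, and (5) persists for every $z\in E$.

Fix $t_0\in\mathbb C$ and take residues in (5). The order of vanishing of $\Lambda_z$ at $t_0$ is then an affine function of $z$ that is integer valued on $E$. Since $d\ge2$, a nonconstant affine function has null level sets on the sphere. So this order is constant on $E$. It must be zero, because $\int\Lambda_z(t_0)\,P_0(dz)=1$.

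*Step 3: The normalizing constant.* By Hadamard's factorization theorem, each $\Lambda_z$ is the exponential of a polynomial. By (5), $\theta$ and $\psi$ are real polynomials, and so (4) holds on $\mathbb C$.

The right side of (4) never vanishes, whereas $M$ has zeros (Lemma A.1). The polynomial $\theta^\top\theta$ therefore omits a value and is constant. A real polynomial curve of constant norm is constant. Thus $P_t=P_0$ on $I$, and on all of $\mathbb R$ by analyticity. Since the line was arbitrary, (a) follows.

**Part (b).** Let $\Gamma_v$ be the mixing measure. Choose $v_0$ at which the number of atoms is largest, and redefine $m$ to be that number. Suppose that some $\Gamma_v$ has an atom $\mu^*$ outside the support of $\Gamma_{v_0}$. Take the line through $v_0$ and $v$, and a frame $w$ such that $\mu\mapsto w^\top\mu$ is injective on these $m+1$ points. Below, $C$ depends on $d,\kappa,m$.

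*Step 1: A recurrence.* Put $f_k(t)=a_k^{-1}P_t(w^\top z)^k$. For real $t$, Lemma A.1 gives $f_k(t)=\int(w^\top\mu)^k\,d\Gamma_t(\mu)$. Let

$$\mathsf H_k=(f_{k+i+j})_{0\le i,j<m},\qquad\Delta=\det\mathsf H_0.$$

The function $\Delta$ is entire, and $\Delta(0)\ne0$ by the Vandermonde factorization. Define meromorphic functions $q_0,\dots,q_{m-1}$ by requiring

$$f_{k+m}+\sum_{i<m}q_if_{k+i}=0\tag{6}$$

for $k<m$. Put $Q_t(x)=x^m+\sum_{i<m}q_i(t)x^i$.

For real $t$ with $\Delta(t)\neq0$, the roots of $Q_t$ are the values of $w^\top\mu$ at the atoms. At such $t$ we have $|q_i(t)|\le2^m$, and (6) holds for all $k$. By the identity theorem, (6) holds for all $k$ at every complex $t$ with $\Delta(t)\neq0$.

*Step 2: Growth of the roots.* By (6), the $k$th power of the companion matrix of $Q_t$ is $\mathsf H_k\mathsf H_0^{-1}$. By (2), Lemma A.1 and Cramer's rule, every root $g$ of $Q_t$ satisfies

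$$|g|^k\le(Ck)^k\,e^{m|t|^2/2}/|\Delta(t)|\qquad(k\ge1).$$

Choosing $k=\lceil1+|t|^2+\log^+(1/|\Delta(t)|)\rceil$ gives $|g|\le Ck$. Hence

$$|q_i(t)|^{1/m}\le C\big(1+|t|^2+\log^+(1/|\Delta(t)|)\big).$$

This bound excludes poles, so $q_i$ is entire. By Jensen's formula, the right side has mean $O(1+\varrho^2)$ on the circle $|t|=\varrho$. Since $|q_i|^{1/m}$ is subharmonic, $q_i$ has polynomial growth and is a polynomial. It is bounded on $\mathbb R$, so it is constant.

*Step 3: Conclusion.* Now (6) says that $\int Q_0(w^\top\mu)(w^\top\mu)^k\,d\Gamma_t=0$ for all $k$ and all real $t$. Since $\Gamma_t$ is positive and finitely supported, $Q_0(w^\top\mu^*)=0$. This contradicts the choice of $w$. ∎

### A.2 Proof of Theorem 3.2

Put $x=L/J$. All constants in this proof are absolute.

**Step 1: Upper bound for $x\le144$.** If $|t-s|\le1/2$, then (1) gives $\mathrm{TV}(P_t,P_s)\le1/4$. The two approximating vMF laws are thus within total variation $1/2$.

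Let $D=\|\mu(t)-\mu(s)\|$. By Lemma A.1(ii), the test that thresholds $(\mu(t)-\mu(s))^\top z$ midway between its two means has both errors at most $e^{-JD^2/8}$. Hence $1-2e^{-JD^2/8}\le1/2$, and so $D\le4/\sqrt J$. Summing over intervals gives $\angle(\mu(t),\mu(0))\le CR/\sqrt J$ for $|t|\le R$. This is the required order when $x\le144$.

**Step 2: Upper bound for $x>144$.** Let $k=\lfloor L/(4\log x)\rfloor$. Since $144<x\le L$, we have $1\le k\le L$. For a frame $w$ and $l\le k$, put

$$Y=\frac{\kappa|w^\top z|}{4\sqrt{JL}},\qquad\chi(z)=a_l^{-1}(w^\top z)^l\,\mathbf 1\{Y\le1\}.$$

Lemma A.1(iii) gives

$$|\chi|\le\frac{(4\sqrt{JL})^l}{\kappa^la_l}\le\big(4\sqrt x\,(1+2x)\big)^l\le x^{2l}\le B:=e^{L/2}.$$

Under any vMF law of concentration $\kappa$, the tail bound (7) gives

$$\mathbb E[Y^l;\,Y>1]\le4e^{-2L}+\int_1^\infty4l\,y^{l-1}e^{-2Ly^2}\,dy\le6e^{-2L}.$$

Therefore $|P_t\chi-(w^\top\mu(t))^l|\le B(2e^{-L}+6e^{-2L})\le1/4$.

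Apply Lemma A.2 with $j=\lceil2L\rceil$ and $\delta=1/4$. We may take $\Omega=C\sqrt L$. On each interval of length at most $1/(2\Omega)$, the mean moves by at most $\pi/(3k)$. Hence, for $|t|\le R$,

$$\angle(\mu(t),\mu(0))\le C'R\sqrt L/k\le C''R\log x/\sqrt L.$$

**Step 3: Lower bound.** First suppose that $x\ge x_0$, a large constant. Put

$$b=x^{1/4},\qquad n=\lceil16L/\log x\rceil,\qquad\omega^2=\frac{2\log b}{n}\ge\frac{\log^2x}{34L}.$$

For independent standard normals $\zeta_i$ and $1\le m\le n$,

$$(b+\cos s)^m=\mathbb E\prod_{i=1}^mb\Big(1+\cos\big(s+\sqrt{2\log b}\,\zeta_i\big)\Big).$$

The average of the $m$ shifts is independent of their deviations from that average, and its variance is $2\log b/m\ge\omega^2$. Hence $(b+\cos s)^m=\mathbb E\,q_m(s+\omega\zeta)$ for a bounded, nonnegative, $2\pi$-periodic function $q_m$. Set $q_0=1$.

Write $z_1+iz_2=re^{i\phi}$, and define

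$$\widetilde K(h,z)=\frac{e^{-b\kappa r}}{M(\kappa^2)}\sum_{m=0}^n\frac{(\kappa r)^m}{m!}\,q_m(\omega h-\phi)\ge0.$$

By rotation invariance, its integral over $z$ does not depend on $h$. Let $K$ be its normalization.

The function $\mathbb E\widetilde K(t+\zeta,z)$ equals the density of $\mathrm{vMF}(\mu^\circ(\omega t),\kappa)$ multiplied by $\mathbb P(\mathrm{Poisson}(\lambda)\le n)$, where $\lambda=\kappa r(b+\cos(\omega t-\phi))$. The error of $K$ is thus at most the mass removed by this factor.

By (7), we have $\lambda\le8Lx^{-1/4}$ outside a set of vMF probability at most $4e^{-2L}$. For such $\lambda$ and large $x_0$,

$$\mathbb P(\mathrm{Poisson}(\lambda)>n)\le(e\lambda/n)^n\le x^{-n/8}\le e^{-2L}.$$

So $K$ has speed $\omega$ and error at most $5e^{-2L}\le\varepsilon$, and (3) gives the claim.

If $x<x_0$, use the construction with $L$ increased to $x_0J$. Its speed is at least $c/\sqrt J$, which is at least $c\log(1+\sqrt x)/\sqrt L$. ∎

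### A.3 Proof of Theorem 3.3

**Step 1: Upper bound in (a).** Let $k$ be the largest integer with $1/a_k\le B:=e^L/L$. By Lemma A.1, $k\sim\ell$. Apply Lemma A.2 with $\chi=a_l^{-1}(w^\top z)^l$, $\delta=2/L$ and $j=\lceil2L\rceil$. By Stirling's formula, we may take

$$\Omega=(1+o(1))\,e^{1/2}\sqrt{j/e}=(1+o(1))\sqrt{2L}.$$

Split the segment from $0$ to $t$, where $|t|\le R$, into $\lceil RL\rceil$ pieces of length at most $1/L$. On each piece, the mean moves by at most $(1+o(1))(\Omega+4)/(Lk)$. Thus, uniformly in $R\ge1$,

$$\angle(\mu(t),\mu(0))\le(\sqrt2+o(1))\,R\log L/\sqrt L.$$

**Step 2: Lower bound in (a).** Fix $\iota\in(0,1)$, and put

$$\omega=(1-\iota)\sqrt2\,\log L/\sqrt L,\qquad k_1=\lceil(1+\iota)\ell\rceil.$$

In Lemma A.3, take $b_k(h)=e^{k^2\omega^2/2}e^{ik\omega h}$ for $k\le k_1$, and $b_k=0$ otherwise.

For large $L$, we have $k_1\omega^2/2\le(1-\iota)\log k_1$. Since $k/\log k$ increases for $k\ge3$, it follows that $\|b_k\|_\infty\le k^{(1-\iota)k}$ for all $k\ge3$. By dominated convergence, the sum in (8) tends to zero, so we obtain a Markov kernel.

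The frequencies $k\le k_1$ are reproduced exactly. The error is therefore at most $C\sum_{k>k_1}\pi_k=e^{-(1+\iota+o(1))L}\le\varepsilon$. Apply (3), and let $\iota\to0$.

**Step 3: Upper bound in (b).** From now on, constants may depend on $d,\kappa,R$. For a frame $w$, put

$$\mathbf m(t)=a_1^{-1}P_tz,\qquad f_k(t)=a_k^{-1}P_t(w^\top z)^k,\qquad E_k=f_{k+1}-f_1f_k.$$

On $[-R,R]$, we have $\|\mathbf m-\mu\|\le C\varepsilon$ and $|E_k|\le C\varepsilon/a_{k+1}$. On $\mathbb C$, (2) gives $|E_k(t)|\le Ce^{|t|^2}/a_{k+1}$ and $|\mathbf m^\top\mathbf m-1|\le Ce^{|t|^2}$. With $\varrho=\sqrt\ell/10$, Lemma A.4 yields

$$|E_k|\le Ce^{-\ell}/a_{k+1},\qquad|\mathbf m^\top\mathbf m-1|\le Ce^{-\ell}\qquad(|t|\le\varrho).$$

Since $\mathbf m$ is real on $\mathbb R$, we get $\|\mathbf m\|\le2$ on $[-\varrho,\varrho]$.

Let $n=\lfloor\ell/(2\log L)\rfloor$, so that $1/a_n\le e^{(1/2+o(1))\ell}$. At any point of the disc where $|f_1|\ge1$, telescoping gives

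$$|f_n-f_1^n|=\Big|\sum_{k=1}^{n-1}f_1^{\,n-1-k}E_k\Big|\le\frac{Cne^{-\ell}}{a_n}\,|f_1|^n\le\tfrac12|f_1|^n.$$

At such a point, $|f_1|^n\le2e^{\varrho^2/2}/a_n\le e^\ell$. Hence $|f_1|\le L^3$ on the whole disc. Averaging over $w=e\pm ie'$ shows that $|e^\top\mathbf m|\le L^3$ there, for every real unit vector $e$.

Let $T$ be the Taylor polynomial of $e^\top\mathbf m$ of degree $N=\lceil5\log L\rceil$. On $|t|\le\varrho/2$, the remainder is at most $L^32^{-N}\le1$. So $|T|\le3$ on $[-\varrho/2,\varrho/2]$. Apply Bernstein's inequality to $T$ and Cauchy's estimate to the remainder. For real $|t|\le R$, this gives

$$|e^\top\mathbf m'(t)|\le\frac{3N}{\sqrt{\varrho^2/4-R^2}}+\frac1{\varrho/2-R}\le C\,\frac{(\log L)^{3/2}}{\sqrt L}.$$

Integrating and using $\|\mathbf m-\mu\|\le C\varepsilon$ proves the bound.

**Step 4: Lower bound in (b).** Put

$$k_0=\Big\lceil\frac{30L}{\log^2L}\Big\rceil,\qquad\omega^2=\frac{\log k_0}{k_0}\sim\frac{\log^3L}{30L},\qquad k_1=\lceil2\ell\rceil,\qquad n=\lceil3\ell\rceil.$$

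For $k\le k_0$, take $b_k(h)=e^{k^2\omega^2/2}e^{ik\omega h}$. Then $\|b_k\|_\infty\le k^{k/2}$ for $3\le k\le k_0$. For $k>k_1$, take $b_k=0$.

We imitate the intermediate frequencies by lower ones. Let $\lambda_0,\dots,\lambda_n$ be the Lagrange basis polynomials for the nodes $s_j=jk_0\omega/n$. For $k_0<k\le k_1$, set

$$b_k(h)=\sum_{j=0}^n\lambda_j(k\omega)\,e^{s_j^2/2}e^{is_jh}.$$

Since $2n/k_0\sim\frac15\log k_0$, for large $L$ we have

$$\sum_j|\lambda_j(k\omega)|\le\sum_j\frac{(nk/k_0)^n}{j!\,(n-j)!}\le(2ek/k_0)^n\le e^{2nk/k_0}\le k^{k/4}.$$

Also $e^{s_j^2/2}\le k_0^{k_0/2}$. Thus $\|b_k\|_\infty\le k^{3k/4}$ for all $k\ge3$. By dominated convergence, (8) holds for large $L$.

For $|t|\le R$ and $k_0<k\le k_1$, apply the interpolation error formula to $s\mapsto e^{ist}$:

$$\big|\mathbb Eb_k(t+\zeta)-e^{ik\omega t}\big|\le\frac{(Rk_1\omega)^{n+1}}{(n+1)!}\le(eR\omega)^{n+1}=e^{-(3/2+o(1))L}.$$

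The frequencies $k\le k_0$ contribute no error, and $\sum_{k>k_1}\pi_k=e^{-(2+o(1))L}$. By Lemma A.3, the kernel has speed $\omega$ and error at most $\varepsilon$ on $[-R,R]$. The local form of (3) completes the proof. ∎

### A.4 Proof of Corollary 3.4

The Kullback–Leibler divergence between $\mathrm{vMF}(\mu,\kappa)$ and $\mathrm{vMF}(\mu',\kappa)$ is $J\|\mu-\mu'\|^2/2$. By Pinsker's inequality,

$$\mathrm{TV}(P_{c,v},P_{c,0})\le D:=2\varepsilon+\tfrac12\sqrt J\,\max_{c'}\angle(\mu_{c'}(v),\mu_{c'}(0)).$$

A level-$\alpha$ test at $v$, multiplied by $\alpha/(\alpha+D)$, has level $\alpha$ at $0$. Hence $\beta_\alpha(0)-\beta_\alpha(v)\le D+D/\alpha$. Steps 1 and 3 of Section A.3 give the upper bounds.

In the examples, $P_{0,0}=P_{1,0}$, so $\beta_\alpha(0)=1-\alpha$. At $v=R\sigma e_1$, comparing means gives $\mathrm{TV}(P_{0,v},P_{1,v})\ge a_1\sin(\omega R)-2\varepsilon$. Let $S$ maximize $P_{1,v}(S)-P_{0,v}(S)$. The randomized test

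$$\alpha+\min\{\alpha,1-\alpha\}\big(\mathbf 1_S-P_{0,v}(S)\big)$$

has level $\alpha$ and power $\alpha+\min\{\alpha,1-\alpha\}\,\mathrm{TV}(P_{0,v},P_{1,v})$. This gives the lower bounds. ∎

### A.5 Proof of Theorem 3.5

Here (1) holds with $P_t=P_{c,tu}$ and $\zeta\sim\gamma$. In the examples we take $u=e_1$ and give the two classes speeds $\omega$ and $-\omega$.

**Part (a).** Apply Lemma A.2 with $\chi=a_l^{-1}(w^\top z)^l$, $B=1/a_k$ and $\delta=0$, on arbitrarily fine partitions. It shows that $\mu$ has angular speed at most $D_j(\|\gamma^{(j)}\|_1/a_k)^{1/j}/k$. Take $k=\lceil j/\log j\rceil$, so that $a_k^{-1/j}\to e$. Since $(j!)^{1/j}\sim j/e$, the lower limit of this bound is $\tau(\gamma)$.

**Part (b).** For $\lambda\ge2\kappa$, let

$$\gamma(x)=\frac{e^{\lambda\cos\omega x}}{I_0(\lambda)}\cdot\frac{1-\cos\omega x}{\pi\omega x^2}.$$

The second factor has Fourier transform $(1-|s|/\omega)_+$. Hence $\gamma$ is a symmetric probability density with $\widehat\gamma(k\omega)=I_k(\lambda)/I_0(\lambda)$. This ratio increases to one as $\lambda\to\infty$ [15], and at $\lambda=2\kappa$ it is at least $\kappa^k/(k!\,I_0(2\kappa))$.

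Take $b_k(h)=e^{ik\omega h}/\widehat\gamma(k\omega)$. Then $\pi_k\|b_k\|_\infty\le I_0(2\kappa)2^{-k}$. By dominated convergence, (8) holds for large $\lambda$, and Lemma A.3 gives a kernel with speed $\omega$ and error zero.

The density $\gamma$ is entire, and $\int|\gamma(x+iy)|\,dx\le Ce^{\lambda\cosh\omega y+\omega|y|}$. Cauchy's formula therefore gives, for $y>0$,

$$\|\gamma^{(j)}\|_1\le C\,j!\,y^{-j}e^{\lambda\cosh\omega y+\omega y}.$$

Taking $\omega y=\log(j/\log j)$ yields $\tau(\gamma)\le\omega$. Part (a) forces equality.

**Part (c).** Again take $b_k(h)=e^{ik\omega h}/\widehat\gamma(k\omega)$. For $|\omega|\le\min\{1,1/(2C)\}$, we have $\|b_k\|_\infty\le(2+k)^{C+k/2}$, which is summable against $\pi_k$. Also $\widehat\gamma(k\omega)\to1$ as $\omega\to0$. So (8) holds for small $|\omega|$, and the error is zero.

**Stable noise.** After rescaling, $\widehat\gamma(s)=e^{-|s|^p}$. For $p\le1$, part (c) applies. For $p>1$, write $\gamma$ as the convolution of $j$ copies of itself at scale $j^{-1/p}$, and differentiate each copy once. This gives $\|\gamma^{(j)}\|_1\le(j^{1/p}\|\gamma'\|_1)^j$, so $\tau(\gamma)=0$. ∎

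### A.6 Useful Lemmas

**Lemma A.1 (vMF Estimates).** *The function $M$ is entire and has zeros. Let $Z\sim\mathrm{vMF}(\mu,\kappa)$, and let $w$ be a frame.*

*(i) $\mathbb E(w^\top Z)^k=a_k(w^\top\mu)^k$. The sequence $a_k$ decreases, and $\log(1/a_k)=k\log k+O(k)$ for fixed $d,\kappa$.*

*(ii) For a unit vector $e$ and real $s$, $\log\mathbb E\exp(s\kappa e^\top Z)\le sJe^\top\mu+Js^2/2$. Consequently, if $L\ge J$ and $y\ge1$, then*
$$\mathbb P\big(\kappa|w^\top Z|>4y\sqrt{JL}\big)\le4e^{-2Ly^2}.\tag{7}$$

*(iii) $(\kappa^ka_k)^{-1}\le(1/J+2k/J^2)^k$.*

*Proof.* The classical product formula for Bessel functions gives $M(q)=\prod_i(1+q/x_i^2)$, where the $x_i$ are the positive zeros of the Bessel function of the first kind of order $d/2-1$. This proves the first claim.

The identity in (i) is the Funk–Hecke formula for the harmonic polynomial $(w^\top z)^k$. The asymptotics follow from the power series of $I_\nu$. The ratios $r_i=a_{i+1}/a_i$ lie in $(0,1)$, decrease in $i$, and satisfy $1/r_i=(d+2i)/\kappa+r_{i+1}$ [15]. Hence $a_k$ decreases and $1/r_i\le1/r_0+2i/\kappa$. Since $J=\kappa r_0\le\kappa$, multiplying these inequalities gives (iii).

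By the product formula, $\log M$ is concave on $[0,\infty)$. Its derivative at $\kappa^2$ is $a_1/(2\kappa)$. Bounding $\log M(\kappa^2\|\mu+se\|^2)-\log M(\kappa^2)$ by the tangent line gives the first part of (ii). Chernoff bounds for the two coordinates of $w^\top Z$ then give $\mathbb P(\kappa|w^\top Z|>J+2\sqrt{Jx})\le4e^{-x}$. Taking $x=2Ly^2$ proves (7). ∎

The next lemma uses Kolmogorov's inequality [14]. For $j\ge2$ and a bounded function $f$ on $\mathbb R$ with bounded $j$th derivative,

$$\|f'\|_\infty\le D_j\|f\|_\infty^{1-1/j}\|f^{(j)}\|_\infty^{1/j},$$

where $D_j\le\pi/2$ and $D_j\to1$ as $j\to\infty$. It extends to complex $f$ by considering $\mathrm{Re}(e^{is}f)$. For the standard normal density, the norm of the Hermite polynomials gives $\|\gamma^{(j)}\|_1\le\sqrt{j!}$.

**Lemma A.2 (Powers Control Speed).** *Let (1) hold with $\zeta\sim\gamma$, where $\gamma$ is smooth with integrable derivatives. Suppose that for every frame $w$ and every $1\le l\le k$, there is a measurable $\chi$ with $|\chi|\le B$ and $|P_t\chi-(w^\top\mu(t))^l|\le\delta$ for all real $t$. Let $j\ge2$ and $\Omega\ge D_j(1+\delta)(B\|\gamma^{(j)}\|_1)^{1/j}$. If $x:=\Omega|t-s|+2\delta\le1$, then*

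$$\angle(\mu(s),\mu(t))\le\frac2k\arcsin\frac x2.$$

*Proof.* Let $\theta$ denote the angle. Choose $w$ with $w^\top\mu(s)=1$ and $w^\top\mu(t)=e^{i\theta}$. The function $f(y)=P_y\chi$ satisfies $\|f\|_\infty\le1+\delta$ and $\|f^{(j)}\|_\infty\le B\|\gamma^{(j)}\|_1$, so $\|f'\|_\infty\le\Omega$. Hence $|e^{il\theta}-1|\le x\le1$ for every $l\le k$.

The case $l=1$ gives $\theta\le\pi/3$. If $l<k$ and $l\theta\le\pi/3$, then $(l+1)\theta\le2\pi/3$, and the inequality for $l+1$ improves this to $(l+1)\theta\le\pi/3$. By induction $k\theta\le\pi/3$, and the claim follows from $2\sin(k\theta/2)\le x$. ∎

**Lemma A.3 (Fourier Kernels).** *Put $\pi_k=(\kappa/2)^k/k!$. There are constants $\eta_0,C>0$, depending only on $\kappa$, with the following property. Let $\omega\in\mathbb R$, and let $b_1,b_2,\dots$ be measurable complex functions with*

$$\sum_{k\ge1}\pi_k\sup_h|b_k(h)-e^{ik\omega h}|\le\eta_0.\tag{8}$$

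*Then there is a Markov kernel $K$ such that, for every real random variable $\zeta$ and every real $t$,*

$$\mathrm{TV}\big(\mathbb EK(t+\zeta,\cdot),\ \mathrm{vMF}(\mu^\circ(\omega t),\kappa)\big)\le C\sum_{k\ge1}\pi_k\big|\mathbb Eb_k(t+\zeta)-e^{ik\omega t}\big|.$$

*Proof.* With $z_1+iz_2=re^{i\phi}$, the density of $\mathrm{vMF}(\mu^\circ(s),\kappa)$ is

$$p_s(z)=\sum_{k\in\mathbb Z}c_k(z)e^{iks},\qquad c_k(z)=\frac{I_{|k|}(\kappa r)\,e^{-ik\phi}}{M(\kappa^2)}.$$

We have $p_s\ge e^{-2\kappa}$, $|c_k|\le e^{\kappa^2/4}\pi_{|k|}$ and $\int c_k=\mathbf 1\{k=0\}$.

Put $b_0=1$ and $b_{-k}=\overline{b_k}$, and let $K(h,\cdot)$ have density $\sum_kc_kb_k(h)$. This function is real and integrates to one. It differs from $p_{\omega h}$ by at most $2e^{\kappa^2/4}\eta_0$, so it is nonnegative for small $\eta_0$. Taking expectations term by term gives the bound. ∎

**Lemma A.4 (Propagation of Smallness).** *Fix $R>0$, and let $L$ be sufficiently large in terms of $R$. Suppose that $f$ is entire, $|f(t)|\le Be^{|t|^2}$ on $\mathbb C$, and $|f|\le Be^{-L}$ on $[-R,R]$. Then $|f(t)|\le Be^{-\ell}$ for $|t|\le\varrho=\sqrt\ell/10$.*

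*Proof.* Substitute $t=R(y+1/y)/2$ on the annulus $1\le|y|\le Y:=3e\varrho/R$. The inner circle maps onto $[-R,R]$, and $|t|\le3e\varrho$ on the outer circle. Every $t$ with $|t|\le\varrho$ has a preimage with $1\le|y|\le Y/e$. Hadamard's three-circles theorem gives

$$\log\frac{|f(t)|}{B}\le-\frac L{\log Y}+9e^2\varrho^2\le-(2+o(1))\ell+0.67\,\ell\le-\ell.\qquad∎$$
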